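\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
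\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{Online Convex Optimization in Any Norm\\ with $\mathbf{1}$ Euclidean Projection per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent reductions in online convex optimization (OCO) replace all the projections of an algorithm by one Euclidean projection per round. Their guarantees, however, are tied to the Euclidean geometry. We ask what one Euclidean projection can achieve when the domain and the gradients are bounded in another norm, where mirror descent would need a Bregman projection. We first show that the regret bound of follow-the-regularized-leader, with arbitrary strongly convex regularizers, is attainable up to an additive term. This term is governed by a Gaussian width and grows with the horizon $T$ only as $\sqrt{\log T}$. For domains in the $d$-dimensional $\ell_1$ ball, it improves the $O(\sqrt{dT})$ regret of projected gradient descent to $\widetilde O(\sqrt T+\sqrt d)$. We then determine the minimax regret of deterministic algorithms. It is $\widetilde\Theta(\min\{T,\sqrt T+(dT)^{1/4}\})$ for the $\ell_1$ norm, and we give the corresponding rate for every $\ell_p$ norm with $p\in[1,2]$, in all dimensions and for all horizons. For Mahalanobis norms with condition number $\kappa$, the worst-case rate in high dimension is $\Theta(\sqrt T\min\{\kappa,T\}^{1/4})$. The main tool is an inequality for Gaussian-smoothed potentials, which shows that cutting the domain along a normal vector pays for feeding that vector to the learner.
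\end{abstract}

\section{Introduction}
Online convex optimization (OCO) models sequential decision-making as a game of $T$ rounds. In round $t$, a learner submits a point $\x_t$ of a convex domain $\X\subseteq\R^d$, pays $f_t(\x_t)$ for a convex function $f_t$, and sees a subgradient $\g_t$ of $f_t$ at $\x_t$. The learner is judged by its \emph{regret}
\[
\Reg_T=\sum_{t=1}^T f_t(\x_t)-\min_{\vu\in\X}\sum_{t=1}^T f_t(\vu).
\]

On a complicated domain, most of the work goes into projections. \citet{yang24} showed that one Euclidean projection per round suffices for the optimal rates of convex, exp-concave and strongly convex functions simultaneously. Their experts work on a ball, and only the aggregated decision is projected onto $\X$. Some of these experts run online Newton step, which normally projects onto $\X$ in a Mahalanobis norm. In this instance, a Euclidean projection does the job of a projection in a different geometry.

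It is natural to ask whether this holds in general, because the choice of geometry can change the regret by a polynomial factor. Suppose that $\X$ is a set of probability vectors and that $\|\g_t\|_\infty\le1$. Mirror descent has regret $O(\sqrt{T\log d})$, but it projects in relative entropy. Projected gradient descent and the algorithm of \citet{yang24} only guarantee regret of order $\sqrt{dT}$. Likewise, a preconditioner with condition number $\kappa$ can save a factor of $\sqrt\kappa$, but it changes the projection. The reduction of \citet{co18} applies to every norm, provided that one can project in that norm. This leaves the following question:
\begin{center}
\emph{What regret is attainable in a non-Euclidean norm with $1$ Euclidean projection per round?}
\end{center}

\begin{table}[t]
\centering
\caption{Regret with one call to the domain oracle per round, when $\X$ lies in the unit ball of the norm and the gradients lie in the dual unit ball. Logarithmic factors are omitted. The last row is minimax optimal for deterministic algorithms (in the Mahalanobis case, for the worst norm with condition number $\kappa$ and $d\ge12(T+1)$).}
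\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Method & Mahalanobis norm & $\ell_1$ norm & Domain oracle\\
\midrule
Mirror descent & $\sqrt T$ & $\sqrt T$ & Bregman projection\\
\citet{co18} & $\sqrt T$ & $\sqrt T$ & projection in the norm\\
\citet{hk12} & $T^{3/4}$ & $\sqrt d\,T^{3/4}$ & linear optimization\\
\citet{z03,yang24} & $\sqrt{\kappa T}$ & $\sqrt{dT}$ & Euclidean projection\\
\midrule
Theorem~\ref{thm:add} & $\sqrt T+\sqrt{\kappa d}$ & $\sqrt T+\sqrt d$ & Euclidean projection\\
Corollary~\ref{cor} & $\sqrt T\min\{\kappa,T\}^{1/4}$ & $\min\{T,\sqrt T+(dT)^{1/4}\}$ & Euclidean projection\\
\bottomrule
\end{tabular}
\end{table}

We give upper bounds for every norm, and matching lower bounds for $\ell_p$ norms with $p\in[1,2]$ and for Mahalanobis norms. Our first result is that projecting in the wrong norm has an \emph{additive} price. With one Euclidean projection per round, we recover the bound of follow-the-regularized-leader (FTRL), even for data-dependent regularizers, plus a term that grows as $\sqrt{\log T}$. In the example above, the regret is $\widetilde O(\sqrt T+\sqrt d)$. The entropic rate is thus reached at $T\approx d$, where the bound $\sqrt{dT}$ is still trivial.

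We next settle the shorter horizons. An accelerated version of the method has regret $\widetilde O(\sqrt T+(dT)^{1/4})$ in the $\ell_1$ norm, and we prove that no deterministic algorithm does better, apart from the trivial bound $T$. The same techniques give the minimax rate for all $p\in[1,2]$, $d$ and $T$. For Mahalanobis norms in high dimension, the price is a factor of $\min\{\kappa,T\}^{1/4}$. In particular, the $T^{3/4}$ barrier recently established for linear optimization oracles persists for an exact projection oracle whose norm is sufficiently mismatched. Table~\ref{tab} compares these results with earlier ones.

\paragraph{Organization.} Section~\ref{sec:pre} fixes the model and discusses earlier work. Section~\ref{sec:ideas} explains the difficulty and the ideas that overcome it. Section~\ref{sec:alg} states the algorithms and theorems, and Section~\ref{sec:ana} proves them. Section~\ref{sec:con} lists open problems. Two supporting lemmas are proved in the appendix.

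\section{Preliminaries and Related Works}\label{sec:pre}
We first describe the model and some standard facts, and then review the closest work.

\subsection{Preliminaries}
Let $d\ge3$ and $T\ge2$. The learner knows $T$ and a norm $\|\cdot\|$ on $\R^d$. Denote the dual norm by $\|\cdot\|_*$, the two unit balls by $\K$ and $\K^\circ$, and the Euclidean norm by $\|\cdot\|_2$.

\begin{ass}[bounded domain]\label{a1}
The domain $\X$ is closed and convex, and $\zero\in\X\subseteq\K$.
\end{ass}
\begin{ass}[bounded gradients]\label{a2}
Each $f_t$ is convex, and $\|\g_t\|_*\le1$.
\end{ass}

Other bounds reduce to these by scaling. The learner accesses $\X$ only through the Euclidean projection $\Pi_\X$, which it may call at any point of $\R^d$. It must submit $\x_t\in\X$ on every instance satisfying the assumptions. Computation that does not involve $\X$ is not counted. A \emph{one-projection algorithm} is a deterministic learner of this kind that calls $\Pi_\X$ at most once per round. We will use the optimality condition
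\begin{equation}\label{eq:proj}
\ip{\vq-\Pi_\X[\vq]}{\vu-\Pi_\X[\vq]}\le0\qquad\text{for all }\vq\in\R^d,\ \vu\in\X .
\end{equation}

Let $D$ and $G$ be the Euclidean radii of $\K$ and $\K^\circ$. Then $GD\ge1$, and projected gradient descent has regret $O(GD\sqrt T)$ \citep{z03}. The \emph{Gaussian width} of a compact set $\Q$ is $w(\Q)=\E\max_{\x\in\Q}\ip{\vxi}{\x}$, where $\vxi\sim\mathcal N(\zero,I)$. We fix a continuous regularizer $\psi:\K\to[0,\Psi]$ that is $1$-strongly convex with respect to $\|\cdot\|$. Necessarily $\Psi\ge1/2$. Our two main examples are as follows.
\begin{itemize}
\item \emph{Mahalanobis norms} $\|\x\|=\sqrt{\x^\top A\x}$, where $A\succ0$ has condition number $\kappa$. Here $GD=\sqrt\kappa$ and $\Psi=1/2$.
\item \emph{$\ell_p$ norms} with $p\in[1,2]$. We write $1/q=1-1/p$ and $\beta=1/p-1/2$. Here $D=1$ and $G=d^\beta$. A multiple of $\|\x\|_r^2$ with $r=\max\{p,1+1/\ln d\}$ gives $\Psi=O(\log d)$.
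\end{itemize}
The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log(dTGD)$.

We rely on the duality between strong convexity and smoothness \citep[see][]{ss12}. Let $R$ be continuous and $1$-strongly convex on a compact convex set $\Q$, with respect to a norm $|\cdot|$. Then $R^*(\vth)=\max_{\x\in\Q}\{\ip{\vth}{\x}-R(\x)\}$ is convex and differentiable, its gradient is the maximizer, and
\begin{equation}\label{eq:smooth}
R^*(\vth+\va)\le R^*(\vth)+\ip{\nabla R^*(\vth)}{\va}+\tfrac12|\va|_*^2 .
\end{equation}
It follows that FTRL on $\K$, with a suitable multiple of $\psi$, has regret at most $L\sqrt{2\Psi m}$ on at most $m$ linear losses of dual norm at most $L$. Thus $\sqrt{\Psi T}$ is the benchmark when Bregman projections are free.

\subsection{Projection-efficient Algorithms}
The reductions of \citet{co18} and \citet{c20} run a learner on a simple superset of $\X$ and correct its gradients by a normal vector. \citet{mkv19} and \citet{yang24} use them to share one projection among many experts. Later work removes the ensemble \citep{yang26}, or the Mahalanobis projections inside online Newton step \citep{ons26}. In these applications, the domain and the gradients are bounded in the Euclidean norm. \citet{ld19} show that gradient methods with linear updates are suboptimal on $\ell_p$ balls with $p<2$. That is a statement about an update rule, whereas we restrict only the access to $\X$.

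Projection-free methods use a linear optimization oracle \citep{hk12,gk22}, or a membership or separation oracle \citep{m22,m24}. With one linear optimization per round, the rate $T^{3/4}$ is now known to be optimal in high dimension \citep{a26,s26,w26}. These lower bounds do not cover projections, which give regret $O(\sqrt T)$ in their Euclidean setting.

\subsection{Smoothing and Cutting Planes}
Gaussian smoothing of an FTRL potential is a standard view of perturbed leaders \citep{alst14}. Without a regularizer, the smoothed potential at the origin is the Gaussian width and its gradient is the Steiner point, which \citet{bklls20} use to chase nested convex bodies. Our analysis is also related to the cutting-plane game of online inverse optimization, whose regret on the Euclidean ball is $\Theta(\sqrt d)$; see \citet{g26} and the references there. In our problem, the cuts are interleaved with adversarial losses that are measured in another norm.

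\section{Technical Challenge and Key Ideas}\label{sec:ideas}

\subsection{Technical Challenge}
Suppose that a learner on $\K$ proposes $\y_t$, and that we submit $\x_t=\Pi_\X[\y_t]$. Let $\vv_t=(\y_t-\x_t)/\|\y_t-\x_t\|_2$, with $\vv_t=\zero$ if $\y_t=\x_t$. By \eqref{eq:proj}, every $\vu\in\X$ satisfies $\ip{\vv_t}{\y_t-\vu}\ge\|\y_t-\x_t\|_2$. As in \citet{co18}, this gives
\begin{equation}\label{eq:surr}
\ip{\g_t}{\x_t-\vu}\le\ip{\g_t}{\y_t-\vu}+G\|\y_t-\x_t\|_2\le\ip{\g_t+G\vv_t}{\y_t-\vu}.
\end{equation}
In the Euclidean norm, the correction $G\vv_t$ is no larger than a gradient can be. In another norm, it can be $GD$ times larger. For the $\ell_1$ norm, $G\vv_t$ may have a coordinate equal to $\sqrt d$, and feeding it to FTRL brings back the regret $\sqrt{dT}$.

\subsection{Key Ideas}
\paragraph{Algorithm Design.} Unlike a gradient, $\vv_t$ certifies that $\X$ lies in a halfspace. We use it twice: as a loss, and as a cut that shrinks the domain of the learner. The proposal $\y_t$ is the mean of the FTRL solution under a Gaussian perturbation. If the perturbed solution is spread out along $\vv_t$, the loss $G\vv_t$ is expensive for the learner. In exactly that case, a cut through the mean lowers the potential by a large amount. The following lemma shows that the second effect covers the first.

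For a compact convex set $\Q$, a regularizer $R$ and $Z\sim\mathcal N(\zero,\Sigma)$, define
\begin{equation}\label{eq:pot}
\Phi_{\Q,R}(\vth)=\E\max_{\x\in\Q}\big\{\ip{\vth+Z}{\x}-R(\x)\big\}.
\end{equation}
When $R$ is strongly convex, $\nabla\Phi_{\Q,R}(\vth)$ is the expected maximizer, and it belongs to $\Q$.

\begin{lem}[a cut pays for its normal]\label{lem:cut}
Let $R$ be continuous and $1$-strongly convex on $\Q$ with respect to a norm $|\cdot|$. Let $\y=\nabla\Phi_{\Q,R}(\vth)$ and $\Lambda\ge2$. Suppose that $\vnu=\ve+\vb$, that $144\Lambda^2\ve\ve^\top\preceq\Sigma$, and that $|\ip{\ve}{\x-\y}|\le\ell$ and $|\ip{\vnu}{\x-\y}|\le\ell$ for all $\x\in\Q$. Let $\Q'=\{\x\in\Q:\ip{\vnu}{\x-\y}\le0\}$. Then every vector $\va$ satisfies
\[
\Phi_{\Q',R}(\vth-\vnu-\va)+\ip{\vnu+\va}{\y}\le\Phi_{\Q,R}(\vth)+|\va|_*^2+2304\Lambda^6|\vb|_*^2+4\ell\exp\big(-(\Lambda-1)^2/2\big).
\]
\end{lem}

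The dual norm of $\ve$ does not appear on the right-hand side. The additive bound needs only the case $\vb=\zero$.

\paragraph{Acceleration.} To go further, we keep the decision fixed for about $k$ rounds and spend those projections on a primal--dual iteration. Its normals have the form $\h+\ve$, where $\h\in\K^\circ$ is harmless to FTRL. A suitable step size makes $\|\ve\|_2$ of order $G/\sqrt k$. Lemma~\ref{lem:cut} requires the noise to dominate only $\ve$, so the noise can be reduced by a factor of $\sqrt k$.

\paragraph{Lower Bound.} The hard domain is the convex hull of a path with mutually orthogonal edges. A projection reveals at most one new vertex, however far away the query is. Each vertex carries an error in directions that are short in $\|\cdot\|_2$ but long in $\|\cdot\|$. The next edge removes this error and introduces a new one. Only the last vertex, which the learner never reaches, is free of error.

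\section{Algorithms and Minimax Regret}\label{sec:alg}
We present the additive bound, then the accelerated algorithms, and finally the lower bound.

\subsection{An Additive Price for Arbitrary Regularizers}

\begin{algorithm}[t]
\caption{Smoothed FTRL with cuts}\label{alg:add}
\begin{algorithmic}[1]
\STATE Set $\Lambda=1+\sqrt{2\ln T}$, $\Sigma=(12\Lambda G)^2I$, $\Q_1=\K$ and $\vth_1=\zero$
\FOR{$t=1$ \TO $T$}
\STATE Compute $\y_t=\nabla\Phi_{\Q_t,R_t}(\vth_t)$
\STATE Submit $\x_t=\Pi_\X[\y_t]$, observe $\g_t$, and form $\vv_t$ as in \eqref{eq:surr}
\STATE Set $\vth_{t+1}=\vth_t-\g_t-G\vv_t$ and $\Q_{t+1}=\{\x\in\Q_t:\ip{\vv_t}{\x-\y_t}\le0\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:add} takes a sequence of continuous regularizers $0\le R_1\le R_2\le\cdots$ on $\K$. Each $R_t$ is $1$-strongly convex with respect to some norm $\|\cdot\|_{(t)}$, and may depend on everything observed before round $t$.

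\begin{thm}\label{thm:add}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg:add} is a one-projection algorithm, and for every $\vu\in\X$,
\[
\sum_{t=1}^T\ip{\g_t}{\x_t-\vu}\le R_T(\vu)+\sum_{t=1}^T\|\g_t\|_{(t),*}^2+12\big(1+\sqrt{2\ln T}\big)G\,w(\K)+8GD .
\]
In particular, $R_t=\psi\sqrt{T/\Psi}$ gives $\Reg_T\le2\sqrt{\Psi T}+O\big(G\,w(\K)\sqrt{\log T}\big)$.
\end{thm}

\begin{rem}
The first two terms are the usual FTRL bound, with the second term doubled. The theorem therefore covers data-dependent preconditioning in the style of AdaGrad \citep{dhs11}. For the $\ell_1$ norm, $G\,w(\K)\le\sqrt{2d\ln(2d)}$.
\end{rem}

\subsection{Accelerated Algorithms}
An exact projection $\bar\x$ of $\z$ in the norm $\|\cdot\|$ comes with a vector $\bar\h\in\K^\circ$ such that $\|\z-\bar\x\|\le\ip{\bar\h}{\z-\vu}$ for all $\vu\in\X$. We need this inequality only in total over time.

\begin{defn}[simulator]
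An \emph{$(m,B,H,E)$-simulator} receives at most $m$ requests $\z_j\in\K$, one at a time. It answers each, after at most $B$ calls to $\Pi_\X$, with a point $\bar\x_j\in\X$ and a vector $\bar\h_j$. The answers satisfy $\|\bar\h_j\|_*\le H$ and
\[
\sum_j\Big(\|\z_j-\bar\x_j\|-\ip{\bar\h_j}{\z_j-\vu}\Big)\le E\qquad\text{for all }\vu\in\X .
\]
\end{defn}

\begin{lem}\label{lem:block}
Let $B\le T$ and $m=\lceil T/B\rceil$. An $(m,B,H,E)$-simulator yields a one-projection algorithm with $\Reg_T=O\big((1+H)\sqrt{\Psi TB}+BE\big)$.
\end{lem}

\begin{algorithm}[t]
\caption{Primal--dual simulator, on request $\z$}\label{alg:pd}
\begin{algorithmic}[1]
\STATE Set $\rho=D/(G\sqrt m)$ and $\vs_0=\zero$. Let $\vr_0$ be the latest reply of $\Pi_\X$, or $\zero$ at the first request
\FOR{$i=1$ \TO $k$}
\STATE $\h_i=\Pi_{\K^\circ}[(\vs_{i-1}+\z-\vr_{i-1})/\rho]$, \quad $\vr_i=\Pi_\X[\vr_{i-1}+\rho\h_i]$, \quad $\vs_i=\vs_{i-1}+\z-\vr_i$
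\ENDFOR
\STATE Return $\bar\x=\frac1k\sum_{i=1}^k\vr_i$ and $\bar\h=\frac1k\sum_{i=1}^k\h_i$
\end{algorithmic}
\end{algorithm}

Our first simulator, Algorithm~\ref{alg:pd}, is a classical primal--dual iteration \citep{cp11,rs13}, warm-started from one request to the next. Each step needs $O(d)$ arithmetic and a Euclidean projection onto $\K^\circ$, in addition to the call to $\Pi_\X$.

\begin{thm}\label{thm:pd}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg:pd} and Lemma~\ref{lem:block} yield a one-projection algorithm with
$\Reg_T=O\big(\sqrt{\Psi T}+\Psi^{1/4}\sqrt{GD\,T}\big)$.
\end{thm}

The second simulator combines this acceleration with cuts. Fix a compact convex set $\K'\subseteq\K$ and a number $\varepsilon>0$ such that every point of $\K$ is within Euclidean distance $\varepsilon$ of $\K'$. Define
\[
\omega=w(\K')+\varepsilon\sqrt T .
\]
The choice $\K'=\{\zero\}$ gives $\omega=D\sqrt T$, and the choice $\K'=\K$ makes $\omega$ arbitrarily close to $w(\K)$. For an integer $k\le T$, set
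\begin{equation}\label{eq:par}
\tau=G\sqrt{6/k},\qquad\Lambda=1+\sqrt{2\ln(TGD)},\qquad\eta_1=\frac{\sqrt\Psi}{\Lambda^3\sqrt T},\qquad\eta_2=\frac{\varepsilon}{\Lambda^3\tau\sqrt T}.
\end{equation}
The simulator maintains a potential \eqref{eq:pot} on pairs $(\y,\y')\in\K\times\K'$, with
\begin{equation}\label{eq:lift}
R(\y,\y')=\frac{\psi(\y)}{\eta_1}+\frac{\|\y-\y'\|_2^2}{2\eta_2},\qquad Z=(\zero,\,12\Lambda\tau\vxi).
\end{equation}
Initially $\Q=\K\times\K'$ and $\vth=\zero$, and both are kept between requests. Algorithm~\ref{alg:acc} answers a request in \emph{passes} of $k$ steps. It doubles the step size $\rho$ until at least half of the residuals $\ve_i$ in a pass are short.

\begin{algorithm}[t]
\caption{Accelerated simulator with cuts, on request $\z$}\label{alg:acc}
\begin{algorithmic}[1]
\STATE Set $\rho=1/(TG^2)$ and $\bar\h=\zero$
\LOOP
\STATE Start a new pass with $\h_1=\zero$
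\FOR{$i=1$ \TO $k$}
\STATE $(\y_i,\y_i')=\nabla\Phi_{\Q,R}(\vth)$, \quad $\vr_i=\Pi_\X[\y_i+\rho\h_i]$
\STATE $\ve_i=(\y_i-\vr_i)/\rho$, \quad $\alpha_i=\tau/\max\{\tau,\|\ve_i\|_2\}$
\STATE Set $\vn_i=\h_i+\ve_i$ if $\ip{\h_i+\ve_i}{\y_i-\vr_i}>0$, and $\vn_i=\zero$ otherwise
\STATE Choose $\vc_i\in\K^\circ$ with $\ip{\vc_i}{\z-\y_i}=\|\z-\y_i\|$
\STATE $\Q\leftarrow\{(\y,\y')\in\Q:\ip{\vn_i}{\y-\y_i}\le0\}$, \quad $\vth\leftarrow\vth-\alpha_i(\vn_i-\vc_i,\zero)$
\STATE $\h_{i+1}=\Pi_{\K^\circ}[\h_i+\alpha_i\ve_i]$, \quad $\bar\h\leftarrow\bar\h+2\alpha_i\vc_i/k$
\ENDFOR
\STATE If $\alpha_i=1$ for at least $k/2$ steps of this pass, return $\bar\x=\sum_{i=1}^k\alpha_i\vr_i/\sum_{i=1}^k\alpha_i$ and $\bar\h$
\STATE $\rho\leftarrow2\rho$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:acc}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg:acc} and Lemma~\ref{lem:block} yield a one-projection algorithm with
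\[
\Reg_T=O\Big(\big(\sqrt{\Psi T}+(\Psi T)^{1/4}\sqrt{G\omega}\,\big)\log^{5/2}(TGD)\Big).
\]
\end{thm}

\begin{rem}
The second term is the geometric mean of the benchmark $\sqrt{\Psi T}$ and the price $G\omega$. Theorems~\ref{thm:add} and~\ref{thm:acc} are statements about the number of projections. Their algorithms evaluate the mean solution of a randomly perturbed convex program, which we treat as exact. This program does not involve $\X$, but it gains a constraint with every cut, so the algorithms are computationally heavier than Algorithm~\ref{alg:pd}.
\end{rem}

When the mismatch is extreme, it is better to use the projection as a linear optimization oracle. The next lemma follows the approximate Carath\'eodory argument of \citet{mpvw17}. For $p=2$, it recovers the rate of \citet{hk12}.

\begin{lem}\label{lem:lo}
Let $\|\x\|=\|M\x\|_p$ for an invertible matrix $M$ and $p\in[1,2]$. Then there is a one-projection algorithm with $\Reg_T=O(\sqrt{\Psi Tk})$, where $k=\lceil T^{p/(3p-2)}\rceil$.
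\end{lem}

\subsection{Matching Lower Bounds}
The lower bound allows the learner to spend its projections at any time.

\begin{thm}\label{thm:lb}
Let $N\ge1$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] $d\ge12N$, the norm is a suitable Mahalanobis norm with a given condition number $\kappa\ge1$, and $k=\lfloor\min\{\kappa,N\}^{1/2}\rfloor$.
\item[(b)] $d\ge256N$, the norm is $\ell_p$ with $p\in[1,2]$, and $k=\lfloor\min\{(d/N)^\beta,N^{p/(3p-2)}\}\rfloor$.
\end{enumerate}
For every deterministic learner that makes fewer than $N$ projections in total, there are a domain and linear losses satisfying Assumptions~\ref{a1} and~\ref{a2} such that $\Reg_T\ge\frac{T}{40}\sqrt{k/N}$.
\end{thm}

\begin{cor}[minimax regret]\label{cor}
The minimax regret of one-projection algorithms is as follows.
\begin{enumerate}
\item[(a)] For the worst Mahalanobis norm with condition number $\kappa$ in dimension $d\ge12(T+1)$, it is $\Theta\big(\sqrt T\min\{\kappa,T\}^{1/4}\big)$.
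\item[(b)] For the $\ell_p$ norm with $p\in[1,2]$, and for all $d$ and $T$, it is
\[
\widetilde\Theta\Big(\sqrt T+\min\Big\{\sqrt T\,(d/T)^{\frac{2-p}{4p}},\ T^{\frac{2p-1}{3p-2}}\Big\}\Big).
\]
For $p=1$, this is $\widetilde\Theta\big(\min\{T,\sqrt T+(dT)^{1/4}\}\big)$.
\end{enumerate}
\end{cor}

\begin{rem}
For every fixed $p<2$, the threshold is $T\approx d$. When $T\ge d$, a Euclidean projection is as useful as a Bregman projection, up to logarithmic factors. When $d=T^{1+c}$ for a constant $c>0$, it is polynomially less useful.
\end{rem}

\section{Analysis}\label{sec:ana}
By convexity, it suffices in each upper bound to control $\sum_t\ip{\g_t}{\x_t-\vu}$ for a fixed $\vu\in\X$. Note that always submitting $\zero$ gives regret at most $T$.

\subsection{Proof of Lemma~\ref{lem:cut}}
Let $\zeta=\exp(-(\Lambda-1)^2/2)$. Define the centered functions
\[
F(\vth')=\max_{\x\in\Q}\{\ip{\vth'}{\x-\y}-R(\x)\},\qquad F_{\rm cut}(\vth')=\max_{\x\in\Q'}\{\ip{\vth'}{\x-\y}-R(\x)\},
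\]
and put $\bar F=\E F(\vth+Z)$. The set $\Q'$ is nonempty because it contains $\y$. After subtracting $\ip{\vth}{\y}$ from both sides, the claim reads
\[
\E F_{\rm cut}(\vth-\vnu-\va+Z)\le\bar F+|\va|_*^2+2304\Lambda^6|\vb|_*^2+4\ell\zeta .
\]
By the choice of $\y$, we have $\E\nabla F(\vth+Z)=\zero$. Hence \eqref{eq:smooth} gives $\E F(\vth-2\va+Z)\le\bar F+2|\va|_*^2$. Since $F_{\rm cut}$ is convex and $F_{\rm cut}\le F$, it is enough to prove
\begin{equation}\label{eq:goal}
\E F_{\rm cut}(\vth-2\vnu+Z)\le\bar F+4608\Lambda^6|\vb|_*^2+8\ell\zeta .
\end{equation}

\paragraph{Step 1: reduction to two variables.} Because $144\Lambda^2\ve\ve^\top\preceq\Sigma$, we can write $Z=Z'+12\Lambda S\ve$, where $S\sim\mathcal N(0,1)$ is independent of the centered Gaussian vector $Z'$. Define the differentiable convex functions
\[
f(s,r)=\E F\big(\vth+Z'+12\Lambda(s\ve+r\vb)\big),\qquad\varphi(s)=f(s,0).
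\]
Then $\E\varphi(S)=\bar F$, $\E\nabla f(S,0)=\zero$ and $|\varphi'|\le12\Lambda\ell$. Jensen's inequality and \eqref{eq:smooth} give, for every $r$,
\begin{equation}\label{eq:anchor}
f(0,r)\le\E f(S,r)\le\bar F+72\Lambda^2|\vb|_*^2r^2 .
\end{equation}
On $\Q'$ we have $\ip{\vnu}{\x-\y}\le0$. Therefore $F_{\rm cut}(\vth'-2\vnu)\le F(\vth'-c\vnu)$ for all $\vth'$ and all $c\ge2$. We may let $c$ depend on $S$. Thus every bounded measurable function $\mu\ge1/(6\Lambda)$ satisfies
\begin{equation}\label{eq:free}
\E F_{\rm cut}(\vth-2\vnu+Z)\le\E f\big(S-\mu(S),-\mu(S)\big).
\end{equation}

\paragraph{Step 2: an inequality in one variable.} Let $s^\star$ minimize $\varphi$ on $[-\Lambda,\Lambda]$. Set $\delta=1/(4\Lambda)$ and $V(s)=\min\{s-\delta,s^\star\}$. We claim that
\begin{equation}\label{eq:oned}
\E\big[\varphi(V(S))-\varphi(S);\ |S|\le\Lambda\big]\le4\ell\zeta .
\end{equation}
Write $\varphi'_+$ and $\varphi'_-$ for the positive and negative parts of $\varphi'$. We have $\varphi'\le0$ on $[-\Lambda,s^\star)$ and $\varphi'\ge0$ on $(s^\star,\Lambda]$. For $|s|\le\Lambda$, it follows that
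\begin{equation}\label{eq:two}
\varphi(V(s))-\varphi(s)=\int_{V(s)}^s(\varphi'_--\varphi'_+)\le\int_{s-\delta}^s\varphi'_--\int_{-\Lambda}^s\varphi'_+ .
\end{equation}
Let $\gamma$ denote the standard normal density. If $|s|\le\Lambda$ and $r\le s\le r+\delta$, then $\gamma(s)/\gamma(r)\le\exp(\Lambda\delta+\delta^2/2)\le4/3$. By Fubini's theorem,
\[
\E\Big[\int_{S-\delta}^S\varphi'_-;\ |S|\le\Lambda\Big]=\int\varphi'_-(r)\Pr\big(r\le S\le r+\delta,\ |S|\le\Lambda\big)\,dr\le\frac{\E\varphi'_-(S)}{3\Lambda}.
\]
If $|r|\le\Lambda-1$ and $r\le s\le r+1/\Lambda$, then $|s|\le\Lambda$ and $\gamma(s)/\gamma(r)\ge\exp(-1)\ge1/3$. Since $\Pr(|S|>\Lambda-1)\le\zeta$, we obtain
\[
\E\Big[\int_{-\Lambda}^S\varphi'_+;\ |S|\le\Lambda\Big]\ge\frac{\E[\varphi'_+(S);\ |S|\le\Lambda-1]}{3\Lambda}\ge\frac{\E\varphi'_+(S)-12\Lambda\ell\zeta}{3\Lambda}.
\]
Finally, $\E\varphi'(S)=0$ means that $\E\varphi'_+(S)=\E\varphi'_-(S)$. Substituting the last two displays into \eqref{eq:two} proves \eqref{eq:oned}.

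\paragraph{Step 3: the choice of $\mu$.} Let $\chi=1/(16\Lambda^2)$. For $|s|\le\Lambda$, put
\[
\mu(s)=s-(1-\chi)V(s)=(1-\chi)(s-V(s))+\chi s .
\]
Since $\delta\le s-V(s)\le2\Lambda$, we have $1/(6\Lambda)\le(1-\chi)\delta-\chi\Lambda\le\mu(s)\le2\Lambda$. Moreover,
\[
\big(s-\mu(s),-\mu(s)\big)=(1-\chi)\big(V(s),0\big)+\chi\big(0,-\mu(s)/\chi\big).
\]
Convexity of $f$ and \eqref{eq:anchor} then give
\[
f\big(s-\mu(s),-\mu(s)\big)\le(1-\chi)\varphi(V(s))+\chi\bar F+4608\Lambda^6|\vb|_*^2 .
\]
For $|s|>\Lambda$, put $\mu(s)=1/(6\Lambda)$. This shifts the argument of $F$ by $-2\vnu$, so $f(s-\mu(s),-\mu(s))\le\varphi(s)+2\ell$. Combining the two cases with \eqref{eq:oned} yields
\[
\E f\big(S-\mu(S),-\mu(S)\big)\le\bar F+4608\Lambda^6|\vb|_*^2+6\ell\zeta+\chi\,\E\big[\bar F-\varphi(S);\ |S|\le\Lambda\big].
\]
As $\E\varphi(S)=\bar F\ge\varphi(0)$, the last expectation equals
\[
\E\big[\varphi(S)-\bar F;\ |S|>\Lambda\big]\le12\Lambda\ell\,\E\big[|S|;\ |S|>\Lambda\big]\le12\Lambda\ell\zeta .
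\]
Since $12\Lambda\chi\le1$, inequality \eqref{eq:free} now gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:add}}
Fix $\vu\in\X$. Since $\ip{\vv_t}{\vu-\y_t}\le0$, the point $\vu$ lies in every $\Q_t$. Let $R_{T+1}=R_T$ and $P_t=\Phi_{\Q_t,R_t}(\vth_t)$. Apply Lemma~\ref{lem:cut} with $\vnu=\ve=G\vv_t$, $\vb=\zero$, $\va=\g_t$ and $\ell=2GD$. A larger regularizer only lowers the potential, so
\[
P_{t+1}+\ip{\g_t+G\vv_t}{\y_t}\le P_t+\|\g_t\|_{(t),*}^2+8GD/T .
\]
We have $P_1\le12\Lambda G\,w(\K)$ because $R_1\ge0$. We also have $P_{T+1}\ge\ip{\vth_{T+1}}{\vu}-R_T(\vu)$ because $\vu\in\Q_{T+1}$. Summing over $t$ gives
\[
\sum_{t=1}^T\ip{\g_t+G\vv_t}{\y_t-\vu}\le R_T(\vu)+\sum_{t=1}^T\|\g_t\|_{(t),*}^2+12\Lambda G\,w(\K)+8GD ,
\]
and \eqref{eq:surr} proves the first claim. The second claim follows from $w(\K)\ge D\sqrt{2/\pi}$, which holds because $\K$ contains a centered segment of Euclidean length $2D$. \qed

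\subsection{Proof of Theorem~\ref{thm:pd}}
Consider one request $\z$, and let $\phi(\vs)=\max_{\h\in\K^\circ}\{\ip{\h}{\vs}-\rho\|\h\|_2^2/2\}$. Then $\phi(\zero)=0$ and $\phi(\vs)\ge\|\vs\|-\rho G^2/2$. With $\hat\vs_i=\vs_{i-1}+\z-\vr_{i-1}$, we have $\h_i=\nabla\phi(\hat\vs_i)$. Inequality \eqref{eq:smooth} and convexity give
\[
\phi(\vs_i)\le\phi(\hat\vs_i)+\ip{\h_i}{\vr_{i-1}-\vr_i}+\frac{\|\vr_i-\vr_{i-1}\|_2^2}{2\rho},\qquad\phi(\hat\vs_i)\le\phi(\vs_{i-1})+\ip{\h_i}{\z-\vr_{i-1}}.
\]
The optimality condition \eqref{eq:proj} gives
\begin{equation}\label{eq:three}
\ip{\h_i}{\vu-\vr_i}\le\frac{\|\vr_{i-1}-\vu\|_2^2-\|\vr_i-\vu\|_2^2-\|\vr_i-\vr_{i-1}\|_2^2}{2\rho}.
\end{equation}
Add these three inequalities and sum over $i$. Since $\vs_k=k(\z-\bar\x)$, we obtain
\[
\|\z-\bar\x\|\le\ip{\bar\h}{\z-\vu}+\frac{\rho G^2}{2k}+\frac{\|\vr_0-\vu\|_2^2-\|\vr_k-\vu\|_2^2}{2\rho k}.
\]
The last term telescopes across requests, to at most $D^2/(2\rho k)$. Hence Algorithm~\ref{alg:pd} is an $(m,k,1,GD\sqrt m/k)$-simulator. For $k\le T$, Lemma~\ref{lem:block} gives regret $O(\sqrt{\Psi Tk}+GD\sqrt{T/k})$. For $k>T$, the same bound is met by always submitting $\zero$. Taking $k=\lceil GD/\sqrt\Psi\rceil$ completes the proof. \qed

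\subsection{Proof of Theorem~\ref{thm:acc}}
Let $k=\lceil G\omega/\sqrt{\Psi T}\rceil$, $J=1+\lceil\log_2(T^2GD)\rceil$ and $B=Jk$. We will prove
\begin{equation}\label{eq:acc}
\Reg_T=O\Big(\big(\sqrt{\Psi Tk}+G\omega/\sqrt k\big)\log^{5/2}(TGD)\Big),
\end{equation}
which implies the theorem. If $B>T$, always submitting $\zero$ achieves \eqref{eq:acc}. We therefore assume $B\le T$ and set $m=\lceil T/B\rceil$.

\subsubsection{The Number of Projections}
If a request reaches its $J$-th pass, then $\rho\ge TD/G$. Since $\y_i,\vr_i\in\K$, every step of that pass has $\|\ve_i\|_2\le2G/T\le\tau$, so the algorithm returns. A request thus takes at most $B$ projections, and $\|\bar\h\|_*\le2J$. Over all requests, there are at most $mB\le2T$ steps.

\subsubsection{Analysis of One Request}
Fix $\vu\in\X$. By \eqref{eq:proj}, $\ip{\h_i+\ve_i}{\vu-\vr_i}\le0$. In both cases of the definition of $\vn_i$, this implies
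\begin{equation}\label{eq:valid}
\ip{\vn_i}{\y_i-\vu}\ge\max\big\{0,\ \ip{\h_i+\ve_i}{\y_i-\vr_i}\big\}.
\end{equation}
Within a pass, the vectors $\h_i$ follow projected gradient ascent on $\K^\circ$ from $\zero$. Expanding $\|\h_i+\alpha_i\ve_i-\h\|_2^2$ and telescoping shows that, for every $\h\in\K^\circ$,
\[
\sum_{i=1}^k\alpha_i\ip{\h-\h_i}{\ve_i}\le\frac{G^2}2+\frac12\sum_{i=1}^k\alpha_i^2\|\ve_i\|_2^2 .
\]
Multiply by $\rho$, maximize over $\h$, and use $\alpha_i\le1$ and $\rho\ve_i=\y_i-\vr_i$. This gives
\[
\Big\|\sum_{i=1}^k\alpha_i(\y_i-\vr_i)\Big\|\le\sum_{i=1}^k\alpha_i\ip{\h_i+\ve_i}{\y_i-\vr_i}+\Delta,\qquad\text{where }\Delta=\frac\rho2\Big(G^2-\sum_{i=1}^k\alpha_i\|\ve_i\|_2^2\Big).
\]
Together with \eqref{eq:valid} and $\|\z-\y_i\|=\ip{\vc_i}{\z-\vu}-\ip{\vc_i}{\y_i-\vu}$, we find
\begin{equation}\label{eq:pass}
\Big\|\sum_{i=1}^k\alpha_i(\z-\vr_i)\Big\|\le\sum_{i=1}^k\alpha_i\ip{\vc_i}{\z-\vu}+\sum_{i=1}^k\alpha_i\ip{\vn_i-\vc_i}{\y_i-\vu}+\Delta .
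\end{equation}

A pass that does not return has more than $k/2$ steps with $\alpha_i<1$. Each of them has $\alpha_i\|\ve_i\|_2^2\ge\tau^2=6G^2/k$, so such a pass has $\Delta\le-\rho G^2$. The final pass has $\Delta\le\rho G^2/2$. If it is not the first pass, this amount is cancelled by the preceding pass, whose step size was $\rho/2$. If it is the first pass, then $\Delta\le1/(2T)$. In either case, the values of $\Delta$ within a request sum to at most $1/(2T)$.

The left-hand side of \eqref{eq:pass} is nonnegative, and in the final pass it is at least $\frac k2\|\z-\bar\x\|$. Summing \eqref{eq:pass} over all passes of all requests yields
\begin{equation}\label{eq:err}
\sum_j\Big(\|\z_j-\bar\x_j\|-\ip{\bar\h_j}{\z_j-\vu}\Big)\le\frac1k+\frac2k\sum_{\text{all steps}}\alpha_i\ip{\vn_i-\vc_i}{\y_i-\vu}.
\end{equation}

\subsubsection{Analysis of the Potential}
The regularizer \eqref{eq:lift} is $1$-strongly convex with respect to the norm given by $|(\y,\y')|^2=\|\y\|^2/\eta_1+\|\y-\y'\|_2^2/\eta_2$. The vector $(\h+\ve,-\ve)$ represents the functional $\ip{\h}{\y}+\ip{\ve}{\y-\y'}$. Its squared dual norm is therefore $\eta_1\|\h\|_*^2+\eta_2\|\ve\|_2^2$.

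At each step, we apply Lemma~\ref{lem:cut} with $\va=(-\alpha_i\vc_i,\zero)$ and $\vnu=(\alpha_i\vn_i,\zero)$. If $\vn_i=\zero$, we take $\ve=\vb=\zero$. Otherwise we take
\[
\ve=(\zero,\alpha_i\ve_i),\qquad\vb=\alpha_i(\h_i+\ve_i,-\ve_i).
\]
Since $\|\alpha_i\ve_i\|_2\le\tau$, the noise in \eqref{eq:lift} meets the covariance condition. Moreover, $|\va|_*^2\le\eta_1$ and $|\vb|_*^2\le\eta_1+\eta_2\tau^2$. We can take $\ell=2+2\tau D=O(GD)$, so the last term in the lemma is $O(1/T)$.

Choose $\vu'\in\K'$ with $\|\vu-\vu'\|_2\le\varepsilon$. By \eqref{eq:valid}, no cut removes $(\vu,\vu')$. The initial potential is at most $12\Lambda\tau\,w(\K')$. Telescoping as in the proof of Theorem~\ref{thm:add}, and inserting \eqref{eq:par}, we get
\begin{align*}
\sum_{\text{all steps}}\alpha_i\ip{\vn_i-\vc_i}{\y_i-\vu}&\le12\Lambda\tau\,w(\K')+\frac\Psi{\eta_1}+\frac{\varepsilon^2}{2\eta_2}+O\big(T\Lambda^6(\eta_1+\eta_2\tau^2)+1\big)\\
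&=O\big(\Lambda^3(\sqrt{\Psi T}+\tau\omega)\big).
\end{align*}
By \eqref{eq:err}, Algorithm~\ref{alg:acc} is an $(m,B,2J,E)$-simulator with $E=O(\Lambda^3(\sqrt{\Psi T}+\tau\omega)/k)$. Lemma~\ref{lem:block} bounds the regret by
\[
O\Big(J^{3/2}\sqrt{\Psi Tk}+J\Lambda^3\big(\sqrt{\Psi T}+G\omega/\sqrt k\big)\Big),
\]
which proves \eqref{eq:acc}. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
We build a resisting oracle, in the tradition of \citet{ny83} and, for proximal oracles, \citet{ws16}. In both settings $1\le k\le N$, so $m=\lceil N/k\rceil\le2N/k$. Put $\gamma=\sqrt{k/N}/40$.

\subsubsection{The Domain}
Let $U$ and $C$ be coordinate subspaces of dimension $4N$ on disjoint coordinates. Let $W_0,\dots,W_{k-1}$ be coordinate subspaces of dimension $s\ge4N$ on the remaining coordinates. In setting (a), they all coincide and $s=4N$. In setting (b), they use disjoint coordinates and $s=\lfloor d/(2k)\rfloor$. This is possible because $8N\le d/2$, and because $k\le\sqrt{d/N}$ gives $s\ge d/(4k)\ge4N$.

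We will choose orthonormal vectors $\va_i\in U$ and $\vb_i\in W_{i\bmod k}$ for $i\in[N]$, and $\vc_j\in C$ for $j\in[m]$. For constants $\lambda,\mu>0$ specified below, define
\[
\vv_i=\lambda\Big(2\sum_{l<i}\va_l+\va_i+\vb_i\Big)+\mu\sum_{j\le\lceil i/k\rceil}\vc_j\quad(i\in[N]),\qquad\vv_{N+1}=2\lambda\sum_{l\le N}\va_l+\mu\sum_{j\le m}\vc_j .
\]
Let $\X_n=\conv\{\zero,\vv_1,\dots,\vv_n\}$. The hard domain is $\X=\X_{N+1}$.

Insert a dummy query $\vq_1=\zero$ before the game. After the game, add further dummy queries until there are exactly $N$. When the $n$-th query $\vq_n$ arrives, choose $\va_n$, $\vb_n$ and, if it has not yet been chosen, $\vc_{\lceil n/k\rceil}$. Take each of them orthogonal to $\vq_1,\dots,\vq_n$ and to all vectors chosen before. Then answer with $\Pi_{\X_n}[\vq_n]$.

Each choice is subject to at most $2N$ linear constraints within a coordinate subspace of dimension $r\ge4N$. Intersect the solution space with the cube $[-1,1]^r$. An extreme point of this intersection has at least $r/2$ coordinates equal to $\pm1$. After normalization, we can thus choose the vector to have $\ell_\infty$ norm at most $\sqrt{2/r}$, and we do so.

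\paragraph{The answers are consistent.} We claim that $\vr=\Pi_{\X_n}[\vq_n]$ is also the projection of $\vq_n$ onto $\X_{n'}$ for every $n'>n$. Let $i>n$. The vector $\vv_i-\vv_n$ equals $\lambda(\va_n-\vb_n)$ plus a combination of vectors chosen after the $n$-th query. It is therefore orthogonal to $\vq_n$. It is also orthogonal to $\vv_1,\dots,\vv_n$, where for $\vv_n$ we use $\ip{\va_n+\vb_n}{\va_n-\vb_n}=0$. Hence
\[
\ip{\vq_n-\vr}{\vv_i-\vr}=\ip{\vq_n-\vr}{\vv_n-\vr}\le0 .
\]
The optimality condition thus holds at every vertex of $\X_{n'}$, which proves the claim.

\subsubsection{The Losses}
Suppose that $n$ queries, including the dummy, have been made when $\x_t$ is submitted. Let $j=\lceil n/k\rceil$ and $I=\{(j-1)k+1,\dots,n\}$. Define $f_t(\x)=\ip{\g_t}{\x}$ with
\[
\g_t=\gamma\Big(\frac1\lambda\sum_{l\in I}\vb_l-\frac1\mu\vc_j\Big).
\]
For $i\in I$, the two terms of $\ip{\g_t}{\vv_i}$ cancel. For $i\le(j-1)k$, both vanish. So $f_t=0$ on $\X_n$, whereas $f_t(\vv_{N+1})=-\gamma$.

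We verify below that $\|\vv_i\|\le1$ and $\|\g_t\|_*\le1$. Granting this, $\X_n$ is itself an admissible domain, and it is consistent with everything the learner has seen before submitting $\x_t$. The learner is deterministic and always feasible, so $\x_t\in\X_n$ and $f_t(\x_t)=0$. By consistency, the learner has the same run on the fixed domain $\X$ with the fixed losses $f_1,\dots,f_T$. Its regret there is at least $\gamma T$.

\subsubsection{Verifying the Assumptions}
\paragraph{Setting (a).} Let $\|\x\|^2=\|\x_U\|_2^2/\kappa+\|\x-\x_U\|_2^2$, where $\x_U$ is the component of $\x$ in $U$. Take $\lambda=\frac16\sqrt{\min\{\kappa,N\}/N}$ and $\mu=1/(3\sqrt m)$. Then
\[
\|\vv_i\|\le2\lambda\sqrt{N/\kappa}+\lambda+\mu\sqrt m\le1 .
\]
Since $\min\{\kappa,N\}\ge k^2$, we also have $\|\g_t\|_*\le\gamma(\sqrt k/\lambda+3\sqrt m)\le11\gamma\sqrt{N/k}\le1$.

\paragraph{Setting (b).} Take $\lambda=\min\{N^{-1/p}/12,\ s^{-\beta}/3\}$ and $\mu=(4N)^{-\beta}/(3\sqrt m)$. A vector with $r$ coordinates satisfies $\|\x\|_p\le r^\beta\|\x\|_2$. Applying this to the three components of $\vv_i$ gives
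\[
\|\vv_i\|_p\le2\lambda\sqrt N(4N)^\beta+\lambda s^\beta+\mu\sqrt m(4N)^\beta\le1 .
\]
The vectors $\vb_l$ with $l\in I$ have disjoint supports. The $\ell_\infty$ bounds and the identity $1/q-1/2=-\beta$ therefore give $\|\sum_{l\in I}\vb_l\|_q\le\sqrt2k^{1/q}s^{-\beta}$ and $\|\vc_j\|_q\le\sqrt2(4N)^{-\beta}$. Using $s^{-\beta}\le2(k/d)^\beta$, we obtain
\[
\frac{\|\g_t\|_q}{\gamma}\le\sqrt2\max\Big\{24\sqrt{kN}\,(N/d)^\beta,\ 3k^{1/q}\Big\}+3\sqrt{2m}.
\]
The condition $k\le(d/N)^\beta$ gives $\sqrt{kN}(N/d)^\beta\le\sqrt{N/k}$. The condition $k\le N^{p/(3p-2)}$ gives $k^{1/q}\le\sqrt{N/k}$. Hence $\|\g_t\|_q\le(24\sqrt2+6)\gamma\sqrt{N/k}\le1$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Part (a) follows from Theorem~\ref{thm:pd}, Lemma~\ref{lem:lo} with $p=2$, and Theorem~\ref{thm:lb}(a) with $N=T+1$.

For the upper bound in (b), let $\K'=\{\x\in\K:\|\x\|_1\le T^{1/q}\}$. Given $\vu\in\K$, keep its $\min\{T,d\}$ largest coordinates in absolute value, and set the others to zero. The result lies in $\K'$ by H\"older's inequality. Each discarded coordinate has magnitude at most $T^{-1/p}$, so their squares sum to at most $T^{-(2-p)/p}$. We may thus take $\varepsilon=T^{-\beta}$. Since $w(\K')\le T^{1/q}\sqrt{2\ln(2d)}$, we have $G\omega=\widetilde O(\sqrt T(d/T)^\beta)$. Theorem~\ref{thm:acc} gives regret $\widetilde O(\sqrt T+\sqrt T(d/T)^{\beta/2})$, and Lemma~\ref{lem:lo} gives regret $\widetilde O(T^{(2p-1)/(3p-2)})$. The learner runs whichever algorithm has the smaller bound.

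For $d\ge256(T+1)$, the lower bound is Theorem~\ref{thm:lb}(b) with $N=T+1$. For smaller $d$, the claimed rate is of order $\sqrt T$. This is forced by linear losses with random signs on the known domain $[-1,1]\times\{0\}^{d-1}$. \qed

\section{Conclusion and Future Work}\label{sec:con}
One Euclidean projection per round recovers the regret bound of FTRL in any norm, up to an additive term governed by a Gaussian width. For $\ell_p$ norms with $p\in[1,2]$, and for Mahalanobis norms in high dimension, we determined the minimax regret of deterministic algorithms.

Three questions remain. First, Theorem~\ref{thm:lb} uses exact orthogonality to the queries, and we do not know whether randomization improves the rates. Second, Algorithms~\ref{alg:add} and~\ref{alg:acc} store all their cuts. In the $\ell_1$ norm, the lighter Algorithm~\ref{alg:pd} only guarantees $\widetilde O(d^{1/4}\sqrt T)$, and it is open whether the minimax rate can be reached in nearly linear time per round. Third, it would be valuable to combine these guarantees with adaptation to unknown curvature, which \citet{yang24} achieve in the Euclidean norm.

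\appendix
\section{Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:block}}
We combine the reduction of \citet{co18} with the interleaving of \citet{wo02}, which \citet{a26} also uses to spread oracle calls over rounds. Divide the rounds into $m$ blocks of length $B$, where the last block may be shorter. Submit $\zero$ in the first block, at a regret of at most $B$. Assign the remaining blocks alternately to two copies, each consisting of a simulator and an FTRL learner on $\K$.

The copy responsible for block $j$ sends its FTRL point $\z_j$ to its simulator during block $j-1$, using at most one projection per round. It submits $\bar\x_j$ throughout block $j$. It then feeds $\bar\g_j+\bar\h_j$ to FTRL, where $\bar\g_j$ is the sum of the gradients in block $j$ divided by $B$. The schedule is causal, because $\z_j$ depends only on blocks up to $j-2$.

Since $\|\bar\g_j\|_*\le1$, the blocks of one copy satisfy
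\[
\sum_j\ip{\bar\g_j}{\bar\x_j-\vu}\le\sum_j\Big(\ip{\bar\g_j}{\z_j-\vu}+\|\z_j-\bar\x_j\|\Big)\le\sum_j\ip{\bar\g_j+\bar\h_j}{\z_j-\vu}+E\le(1+H)\sqrt{2\Psi m}+E .
\]
The total regret is therefore at most $B+2B\big((1+H)\sqrt{2\Psi m}+E\big)$. The claim follows from $m\le2T/B$, $B\le\sqrt{TB}$ and $\Psi\ge1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:lo}}
For $p=1$, the bound is met by always submitting $\zero$. Let $p>1$, and define $\phi(\vs)=(\|\vs\|^p+k)^{1/p}$. This function is differentiable and $1$-Lipschitz with respect to $\|\cdot\|$, so $\nabla\phi$ takes values in $\K^\circ$.

The map $x\mapsto\operatorname{sign}(x)|x|^{p-1}$ is $(p-1)$-H\"older with constant $2^{2-p}$. Integrating gives
\[
|x+a|^p\le|x|^p+p\operatorname{sign}(x)|x|^{p-1}a+2^{2-p}|a|^p .
\]
Apply this to each coordinate of $M\vs$, and use the concavity of $x\mapsto x^{1/p}$. For $\|\va\|\le2$, we obtain
\[
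\phi(\vs+\va)\le\phi(\vs)+\ip{\nabla\phi(\vs)}{\va}+4k^{-1/q}.
\]

On request $\z$, set $\vs_0=\zero$. For $i=1,\dots,k$, compute
\[
\h_i=\nabla\phi(\vs_{i-1}),\qquad\vr_i=\Pi_\X[kD^2\h_i],\qquad\vs_i=\vs_{i-1}+\z-\vr_i ,
\]
and return the averages $\bar\x$ of the $\vr_i$ and $\bar\h$ of the $\h_i$. Inequality \eqref{eq:three}, with $\zero$ in place of $\vr_{i-1}$ and $\rho=kD^2$, gives $\ip{\h_i}{\vu-\vr_i}\le1/(2k)$. Hence
\[
k\|\z-\bar\x\|\le\phi(\vs_k)\le5k^{1/p}+\sum_{i=1}^k\ip{\h_i}{\z-\vr_i}\le6k^{1/p}+k\ip{\bar\h}{\z-\vu}.
\]
This is an $(m,k,1,6mk^{-1/q})$-simulator. Lemma~\ref{lem:block} gives regret $O(\sqrt{\Psi Tk}+Tk^{-1/q})$. Finally, $k\ge T^{p/(3p-2)}$ implies $Tk^{-1/q}\le\sqrt{Tk}$. \qed

\end{document}
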